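# A Short Convergence Proof for DECA: Decentralized Block-Wise Adam from One Step-Length Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

DECA is a decentralized block-wise Adam method for fine-tuning large language models on non-IID data. Its original analysis controls consensus, momentum and tracking errors by separate recursions. We replace them with one bound on the length of an Adam step and one descent inequality. The original theorem is false as printed: it has $\beta_1$ where $\alpha_1$ is needed, and it loses a factor $R$, the number of steps per block. With the first error corrected, we prove the bound with its original constants, on a larger range of learning rates, whenever Adam's stability constant $\epsilon$ is below an explicit threshold. That threshold covers the hyperparameters with which DECA was run. For every $\epsilon$, we prove a corrected bound and the $\mathcal O(1/\sqrt{TBR})$ rate.

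## 1 Introduction

*Full-parameter fine-tuning* of *large language models* is costly in memory and communication, especially when the data are spread over clients with no central server. Yuan et al. [1] address this with **DECA**, which trains one block of parameters at a time by local Adam steps [2] and neighbor averaging. Their main result [1, Theorem 4.5] bounds the average squared block gradient over $T$ rounds, $B$ blocks and $R$ steps per block.

Their proof, the only one we know of, bounds the disagreement between the clients' momenta and feeds it into a recursion for the disagreement between their models. It then bounds the distance to a virtual SGD sequence by gradient norms, which are absorbed through a quadratic condition on the learning rate.

We show that the only property of the moment estimates that matters is that they produce short steps. Our contributions are the following:

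- We give a self-contained proof with no momentum-error recursion and no absorption of the tracking error. It needs only $\gamma\le(1-\alpha_1)/(3L)$.
- We recover the bound of [1], with $\alpha_1$ in place of $\beta_1$, whenever $\epsilon$ is small. We also recover it for every $\epsilon$ once the constant in the block-transition assumption is taken large enough. In all remaining cases we prove it with explicit correction factors.
- We show by counterexample that the unrestricted printed statement is false, so some correction is unavoidable.

Sec. 2 and Sec. 3 recall the model and the algorithm. Sec. 4 states the results, and Sec. 5 the counterexamples. Sec. 6 discusses earlier work, and Sec. 7 concludes. The whole convergence proof is in Appendix A.

## 2 System Model and Preliminaries

A network of $N$ clients with a symmetric, doubly stochastic mixing matrix $\mathbf W=(w_{ij})$ minimizes
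$$
\mathcal F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F_i(x;\zeta),\qquad x\in\mathbb R^d .
$$
The optimal value $\mathcal F^\star$ is finite. The coordinates are split into $B$ blocks, and $\nabla_k$ is the gradient in block $k$, padded with zeros when needed. A bar denotes an average over clients.

We use three conventions that the proof in [1] also uses. Stochastic gradients are unbiased and sampled independently across clients and steps. All clients start from the same, possibly random, point $x^0$. Smoothness has its usual meaning of a Lipschitz gradient.

## 3 The DECA Algorithm

Fix $\gamma,\epsilon>0$ and $\alpha_1,\alpha_2,\beta_1,\beta_2\in(0,1)$. Each round $t=0,\dots,T-1$ visits the blocks $k=1,\dots,B$ in order. We call a pair $(t,k)$ a *phase*, and omit these two indices when the phase is fixed.

Let $x_{i,r}\in\mathbb R^d$ be the full model of client $i$ after $r$ steps of the phase. Each phase starts from the models left by the previous one, with $m_{i,0}=v_{i,0}=0$. For $r=0,\dots,R-1$, client $i$ draws $g_{i,r}=\nabla_kF_i(x_{i,r};\zeta_{i,r})$ and computes, coordinatewise,
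$$
\begin{aligned}
m_{i,r+\frac12}&=\alpha_1m_{i,r}+(1-\alpha_1)g_{i,r}, &\qquad \widehat m_{i,r}&=m_{i,r+\frac12}/(1-\alpha_1^{r+1}),\\
v_{i,r+\frac12}&=\alpha_2v_{i,r}+(1-\alpha_2)g_{i,r}^2, & \widehat v_{i,r}&=v_{i,r+\frac12}/(1-\alpha_2^{r+1}).
\end{aligned}
$$
The inactive blocks stay fixed. On block $k$,
$$
x_{i,r+1}=\sum_j w_{ij}\,(x_{j,r}-\gamma u_{j,r}),\qquad u_{j,r}=\frac{\widehat m_{j,r}}{\sqrt{\widehat v_{j,r}}+\epsilon}. \tag{1}
$$
Let $h_{i,r}$ be the unit vector along $x_{i,r}-x_{i,r+1}$, or $0$ if this difference vanishes. The step ends with
$$
m_{i,r+1}=\beta_1m_{i,r+\frac12}+(1-\beta_1)h_{i,r},\qquad v_{i,r+1}=\beta_2v_{i,r+\frac12}+(1-\beta_2)h_{i,r}^2 .
$$
Setting $h_{i,-1}=0$ and unrolling gives
$$
\widehat m_{i,r}=\frac1{1-\alpha_1^{r+1}}\sum_{j=0}^r(\alpha_1\beta_1)^j\Big[(1-\alpha_1)g_{i,r-j}+\alpha_1(1-\beta_1)h_{i,r-j-1}\Big]. \tag{2}
$$
The same formula gives $\widehat v_{i,r}$, with $(\alpha_2,\beta_2,g^2,h^2)$ in place of $(\alpha_1,\beta_1,g,h)$.

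## 4 Analysis

We work under the four assumptions of [1].

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, where $L>0$.

**Assumption 2 (Bounded variance and gradient).** For all $i,k,x$,
$$
\mathbb E\|\nabla_kF_i(x;\zeta)-\nabla_kf_i(x)\|^2\le\xi^2,\qquad \mathbb E\|\nabla_kF_i(x;\zeta)\|^2\le\delta^2 .
$$

**Assumption 3 (Spectral gap).** With $\mathbf J=\mathbf 1\mathbf 1^\top/N$, the spectral norm of $\mathbf W-\mathbf J$ is at most $\sqrt\rho<1$.

In each phase, the *virtual sequence* and its error are
$$
\hat x_0=\bar x_0,\qquad \hat x_{r+1}=\hat x_r-\eta_r\bar g_r,\qquad \eta_r=\frac{\gamma}{1-\alpha_1^{r+1}},\qquad e_r=\hat x_r-\bar x_r .
$$
This is the indexing used in the proof in [1]. Its main text shifts the exponent by one, which would only change $\alpha_1^R$ to $\alpha_1^{R+1}$ in Theorem 1.

**Assumption 4 (Block transition).** There is a constant $C_{\rm err}>0$ such that, in every phase,
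$$
\mathbb E\mathcal F(\bar x_R)-\mathbb E\mathcal F(\hat x_R)\le C_{\rm err}\,\mathbb E\|e_R\|^2 .
$$

**The original statement.** Write $\Delta=\mathbb E\mathcal F(x^0)-\mathcal F^\star$, $a=\alpha_1/(1-\alpha_1)$, and
$$
\mathcal E=\frac1{TBR}\sum_{t=0}^{T-1}\sum_{k=1}^B\sum_{r=0}^{R-1}\mathbb E\big\|\nabla_k\mathcal F(\bar x_r^{(t,k)})\big\|^2 .
$$
For $0<\lambda<(\alpha_1\beta_1)^{-2}-1$, the constants of [1] are
$$
C_0=\frac{(1+\rho)\rho\big((1+\frac1\lambda)(16\delta^2+8\rho)+4+2\delta^2\big)}{(1-\rho)(1-\alpha_1)^2\epsilon^2\big(1-(1+\lambda)\alpha_1^2\beta_1^2\big)},\qquad C_1=\frac{a^2+\delta^2}{\epsilon^2}.
$$
For $\theta\in(0,1)$, consider the condition
$$
0<\gamma\le\min\left\{\frac{1-\theta}{3L\sqrt{TBR}},\ \frac{2(1-\theta)}{L+6RC_{\rm err}+\sqrt{(L+6RC_{\rm err})^2+36L^2R^2}}\right\} \tag{3}
$$
and the quantity
$$
\Phi_\theta(C_0,C_1)=(1-\theta^R)\left[\frac{8\Delta}{TBR\gamma}+8C_1C_{\rm err}\gamma+\frac{4L\gamma\xi^2}{N(1-\theta)^2}\right]+\frac{4L^2\gamma^2(4C_0+3RC_1)}{(1-\rho)(1-\theta)} .
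$$
Theorem 4.5 of [1] asserts that (3) implies $\mathcal E\le\Phi_\theta(C_0,C_1)$ for $\theta=\beta_1$. The bound derived in its appendix has $\alpha_1$ instead, and Sec. 5 shows that $\beta_1$ cannot be right.

**Our results.** Define
$$
\Gamma=\left[\frac1{1-\alpha_2}+\frac{a^2(1-\beta_1)^2}{\alpha_2(1-\beta_2)}\right]\sum_{j=0}^{R-1}\left(\frac{\alpha_1^2\beta_1^2}{\alpha_2\beta_2}\right)^j,
$$
$$
U=\min\left\{\frac{a+\delta}{\epsilon},\sqrt{\Gamma d}\right\},\qquad V=U+\frac{\delta}{1-\alpha_1},\qquad Q=\frac{\sqrt\rho\,U}{1-\sqrt\rho}.
$$
Here $U$ controls the Adam step, $V$ the tracking error, and $Q$ the consensus error. The learning-rate condition below is weaker than (3) with $\theta=\alpha_1$.

**Theorem 1.** *Under Assumptions 1–4, if $0<\gamma\le(1-\alpha_1)/(3L)$, then*
$$
\mathcal E\le\frac32(1-\alpha_1^R)\left[\frac{\Delta}{TBR\gamma}+C_{\rm err}RV^2\gamma+\frac{L\gamma\xi^2}{2N(1-\alpha_1)^2}+\frac{L^2\gamma^2(BQ^2+R^2V^2)}{1-\alpha_1}\right]. \tag{4}
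$$
*In particular:*

*(a) The bound $\mathcal E\le\Phi_{\alpha_1}(C_0,C_1)$ holds whenever*
$$
\epsilon\le\epsilon_0:=\frac{\min\{1-\alpha_1,\ a/\sqrt{\Gamma d}\}}{\sqrt{\max\{B,R\}}}.
$$

*(b) For every $\epsilon>0$, we have $\mathcal E\le\Phi_{\alpha_1}(BC_0,\ \sigma^2RC_1)$, where $\sigma=\max\{1,\epsilon/(1-\alpha_1)\}$.*

The main experiments of [1] use $(\alpha_1,\alpha_2)=(0.9,0.999)$, $(\beta_1,\beta_2)=(0.9,0.999)$ or $(0.3,0.333)$, $R=48$, $B\le36$ and $d\le10^{10}$. These values give $\Gamma<5300$ and $\epsilon_0>10^{-7}$. Their choice $\epsilon=10^{-8}$ therefore falls under part (a).

Assumption 4 only asks that some constant exist, and it stays true when that constant is enlarged. The next corollary gives the rate, and shows that a large enough choice restores the original inequality for every $\epsilon$.

**Corollary 2.** *Under Assumptions 1–4, let*
$$
K=C_{\rm err}RV^2+L\left(\frac{\xi^2}{N(1-\alpha_1)^2}+BQ^2+R^2V^2\right).
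$$

*(a) If $0<\gamma\le(1-\alpha_1)/(3L)$, then $\mathcal E\le\frac32(1-\alpha_1^R)\big(\frac{\Delta}{TBR\gamma}+K\gamma\big)$. Hence $\gamma=\Theta(1/\sqrt{TBR})$ gives $\mathcal E=\mathcal O(1/\sqrt{TBR})$ as $T\to\infty$ with the other constants fixed.*

*(b) Replace $C_{\rm err}$ in (3) and in $\Phi_\theta$ by any $C'\ge\max\{C_{\rm err},\,K/C_1,\,L/(1-\alpha_1)\}$. Then (3) implies $\mathcal E\le\Phi_\theta(C_0,C_1)$ for every $\epsilon>0$ and every $\theta\le\alpha_1$. This includes the printed choice $\theta=\beta_1$ whenever $\beta_1\le\alpha_1$.*

## 5 Counterexamples

Theorem 1(b) differs from the printed statement by the substitution of $\alpha_1$ for $\beta_1$ and by the factors $R$, $\sigma^2$ and $B$. The first three of these changes cannot be dropped, as we prove in Appendix B.

**Proposition 3.** *Each of the following occurs on instances satisfying Assumptions 1–4 and condition (3).*

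*(a) For any $\alpha_1,\alpha_2,\beta_1,\beta_2,\epsilon,\theta$ and any positive sequence $\omega_R=o(R)$, we have $\mathcal E>\Phi_\theta(C_0,\omega_RC_1)$ for all large $R$.*

*(b) For $\epsilon<1-\alpha_1$ and $\theta=\beta_1$ close to $1$, we have $\mathcal E>\Phi_{\beta_1}(C_0,C_1)$ with $N=B=R=1$.*

*(c) For $\theta=\alpha_1$ and large $\epsilon$, we have $\mathcal E>\Phi_{\alpha_1}(C_0,C_1)$ with $N=B=R=1$.*

The factor $R$ is lost in the tracking-error estimate of [1], where a sum of $r+1$ terms is bounded by a single term.

The factor $B$ appears because inactive blocks keep their disagreement. The consensus recursion in the appendix of [1] averages the whole model at every step. For that recursion, our proof gives Theorem 1(b) with $C_0$ in place of $BC_0$. For the algorithm as specified, we do not prove that the factor $B$ is necessary. It affects only the $\gamma^2$ term.

## 6 Related Work

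The algorithm, the virtual sequence and Assumption 4 are due to [1], which builds on block-wise Adam [3] and quasi-global momentum [4]. As in [1], we descend along the virtual sequence and telescope across blocks. This is perturbed iterate analysis [5], familiar from local SGD [6] and error feedback [7]. The closest general principle is elastic consistency [8]: SGD converges if gradients are evaluated within $\mathcal O(\gamma)$ of a reference sequence. Our proof applies that principle inside each phase.

Deducing consensus from bounded steps is classical [9], and $\epsilon$-free bounds on Adam's steps are well known. Feng et al. [10, Lemma A.4 and Proposition A.7] combine the two for decentralized Adam with reset moments. Lemma A.1 is the corresponding step bound for DECA's modified moments.

Client-specific adaptive learning rates are known to cause divergence [11, 12]. Proposition 3(a) adapts the three-client example of Chen, Li and Li [11, Theorem 4.1]. What we add is that the divergence survives DECA's moment correction and is compatible with Assumption 4 and condition (3).

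## 7 Conclusion

Under the assumptions of [1], the convergence of DECA follows from a bound on its step length. The original constants are valid for small $\epsilon$ once $\beta_1$ is corrected to $\alpha_1$, and an extra factor $R$ is unavoidable in general. The proof never uses the direction of the Adam step. All the information that DECA makes progress comes from Assumption 4.

## Appendix A: Proof of Theorem 1

### A.1 Preliminary Lemmas

Write $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$, using the Frobenius norm for matrices.

**Lemma A.1 (Step length).** *At every step, $\|u_{i,r}\|_{\rm rms}\le U$.*

*Proof.* In (2), the coefficients of the $g$'s sum to at most $1$, because $(1-\alpha_1)\sum_{j\le r}\alpha_1^j=1-\alpha_1^{r+1}$. Those of the $h$'s sum to at most $a$, because $(1-\beta_1)\sum_j\beta_1^j\le1$. Hence $\|\widehat m_{i,r}\|_{\rm rms}\le\delta+a$, and so $\|u_{i,r}\|_{\rm rms}\le(a+\delta)/\epsilon$.

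For the other bound, fix a coordinate. By (2), $\widehat m=\sum_\nu p_\nu y_\nu$ and $\widehat v=\sum_\nu q_\nu y_\nu^2$, where $y_\nu$ runs over that coordinate of the $g$'s and $h$'s. Since $1-\alpha_1^{r+1}\ge1-\alpha_1$ and $1-\alpha_2^{r+1}\le1$, we have $\sum_\nu p_\nu^2/q_\nu\le\Gamma$. Cauchy–Schwarz gives $\widehat m^2\le\Gamma\widehat v$, so $\|u_{i,r}\|^2\le\Gamma d$. ∎

**Lemma A.2 (Short steps keep the iterates close).** *In every phase, for $0\le r\le R$,*
$$
\mathbb E\|e_r\|^2\le r^2\gamma^2V^2,\qquad \frac1N\sum_i\mathbb E\|x_{i,r}-\bar x_r\|^2\le B\gamma^2Q^2 .
$$

*Proof.* Averaging (1) gives $\bar x_{r+1}=\bar x_r-\gamma\bar u_r$. Thus $e_{r+1}-e_r=\gamma\bar u_r-\eta_r\bar g_r$ has rms norm at most $\gamma V$. Since $e_0=0$, the first bound follows.

Now fix a block, and let the rows of $Y$ be the clients' deviations from their mean on that block. Initially $Y=0$, and $Y$ does not change while the block is inactive. An active step replaces $Y$ by $(\mathbf W-\mathbf J)(Y-\gamma\mathbf u)$, where $\mathbf u$ has rows $u_{i,r}$. So $y=\|Y\|_{\rm rms}/\sqrt N$ becomes at most $\sqrt\rho\,(y+\gamma U)$. Since $\sqrt\rho\,(Q+U)=Q$, induction gives $y\le\gamma Q$ at all times. Square and sum over the $B$ blocks. ∎

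If the whole model is averaged at every step, the last argument applies to the whole vector at once, and the factor $B$ disappears.

### A.2 Proof Details

**One Step.** Fix a phase and a step $r$, and put
$$
G=\nabla_k\mathcal F(\bar x_r),\qquad b=\frac1N\sum_i\nabla_kf_i(x_{i,r}),\qquad p=\nabla_k\mathcal F(\hat x_r)-G,\qquad q=b-G .
$$
Assumption 1 and Lemma A.2 give $\mathbb E\|p\|^2\le L^2\gamma^2r^2V^2$ and $\mathbb E\|q\|^2\le L^2\gamma^2BQ^2$.

Given the past, $\bar g_r$ has mean $b$ and variance at most $\xi^2/N$. Since $L\eta_r\le1/3$, smoothness yields
$$
\mathbb E\mathcal F(\hat x_{r+1})\le\mathbb E\mathcal F(\hat x_r)-\eta_r\,\mathbb E\Big[\langle G+p,b\rangle-\tfrac16\|b\|^2\Big]+\frac{L\eta_r^2\xi^2}{2N}.
$$
Substituting $b=G+q$ and expanding verifies the identity
$$
\langle G+p,b\rangle-\tfrac16\|b\|^2=\tfrac23\|G\|^2-3\|p\|^2-\|q\|^2+\tfrac1{12}\|b+6p\|^2+\tfrac1{12}\|G+3q\|^2 .
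$$
Dropping the last two squares, we obtain
$$
\tfrac23\eta_r\,\mathbb E\|G\|^2\le\mathbb E\mathcal F(\hat x_r)-\mathbb E\mathcal F(\hat x_{r+1})+\frac{L\eta_r^2\xi^2}{2N}+\eta_rL^2\gamma^2\big(BQ^2+3r^2V^2\big). \tag{5}
$$

**Summation.** Sum (5) over $r<R$, using $\frac{\gamma}{1-\alpha_1^R}\le\eta_r\le\frac\gamma{1-\alpha_1}$ and $\sum_{r<R}3r^2\le R^3$. By Assumption 4 and Lemma A.2, $\mathbb E\mathcal F(\hat x_R)\ge\mathbb E\mathcal F(\bar x_R)-C_{\rm err}R^2\gamma^2V^2$. Therefore
$$
\begin{aligned}
\frac{2\gamma}{3(1-\alpha_1^R)}\sum_{r<R}\mathbb E\|\nabla_k\mathcal F(\bar x_r)\|^2\le{}&\mathbb E\mathcal F(\bar x_0)-\mathbb E\mathcal F(\bar x_R)+C_{\rm err}R^2\gamma^2V^2\\
&+\frac{RL\gamma^2\xi^2}{2N(1-\alpha_1)^2}+\frac{RL^2\gamma^3(BQ^2+R^2V^2)}{1-\alpha_1}.
\end{aligned}
$$
Over the $TB$ phases, the objective values telescope to at most $\Delta$. Dividing by $TBR\gamma$ proves (4).

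**Comparison of Constants.** Term by term, the right side of (4) is at most $\Phi_{\alpha_1}(C_0',C_1')$ as soon as
$$
BQ^2\le\frac{C_0'}{1-\rho}\qquad\text{and}\qquad RV^2\le5C_1'. \tag{6}
$$
The definitions give
$$
C_0\ge\frac{4\rho(1+\rho)(1+\delta^2)}{(1-\rho)(1-\alpha_1)^2\epsilon^2}\ge\frac{4\rho(1+\rho)}{1-\rho}\,C_1,
\qquad\text{so}\qquad
Q^2\le\frac{2\rho(1+\rho)U^2}{(1-\rho)^2}\le\frac{U^2}{2C_1}\cdot\frac{C_0}{1-\rho}.
$$

For (a), let $M=\max\{B,R\}$. If $\epsilon\le\epsilon_0$, then $\sqrt M\,U\le\sqrt M\,V\le(a+\delta)/\epsilon\le\sqrt{2C_1}$. So (6) holds with $(C_0',C_1')=(C_0,C_1)$.

For (b), we have $U^2\le2C_1$ and $V^2\le\sigma^2(a+2\delta)^2/\epsilon^2\le5\sigma^2C_1$. So (6) holds with $(C_0',C_1')=(BC_0,\sigma^2RC_1)$. ∎

**Proof of Corollary 2.** Part (a) follows from (4) and $L\gamma/(1-\alpha_1)\le1$. In part (b), condition (3) gives $\gamma\le1/(6C')\le(1-\alpha_1)/(3L)$, so part (a) applies with the original $C_{\rm err}$. Now use $K\le C_1C'$ and $1-\alpha_1^R\le1-\theta^R$. ∎

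## Appendix B: Proof of Proposition 3

Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. All three examples have $d=B=1$ and $\mathbf W=\mathbf J$, so $\rho=C_0=0$.

**(a) The factor $R$.** Put $D(g)=\sqrt{sg^2+s'}+\epsilon$. Let $\kappa>0$ be the minimum of $1/D(1)-1/D(2)$ over the compact rectangle
$$
1-\alpha_2\le s\le1,\qquad 0\le s'\le1/(1-\alpha_2).
$$
Set $c=(1-\alpha_1)\kappa/3$, and choose $\mu>0$ with $3\mu\le\epsilon\kappa$ and $12\mu+6\mu/c\le1-\theta$. None of these numbers depends on $R$.

Take three clients with exact gradients and
$$
f_1=f_2=-x,\qquad f_3=2x+3\mu H(x),\qquad x^0=1,\qquad T=R,\qquad\gamma=1/R .
$$
Then $\mathcal F=\mu H$ and $\Delta=\mu/2$. Assumptions 1–3 hold with $L=3\mu$, $\xi=0$ and $\delta=3$.

We claim that every step moves the common iterate to the right by at least $c\gamma$. Suppose this has held so far. Then the three gradients have always been $(-1,-1,2+3\mu)$, and every earlier $h$ equals $-1$. By (2),
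$$
u_i=\frac{Ag_i-A'}{D(g_i)},
$$
where $A\ge1-\alpha_1$, $A'\ge0$, and $(s,s')$ lies in the rectangle. These four numbers are the same for all clients. Hence
$$
\sum_iu_i\le A\left(\frac{2+3\mu}{D(2)}-\frac2{D(1)}\right)\le A\left(\frac{3\mu}\epsilon-2\kappa\right)\le-3c,
$$
which proves the claim.

The virtual sequence moves left, since $\bar g_r=\mu>0$. So $|e_R|\ge cR\gamma=c$ in every phase. As $\mathcal F$ is $\mu$-Lipschitz,
$$
\mathcal F(\bar x_R)-\mathcal F(\hat x_R)\le\mu|e_R|\le(\mu/c)\,e_R^2 .
$$
Thus Assumption 4 holds with $C_{\rm err}=\mu/c$. Both entries of the minimum in (3) are at least $(1-\theta)/\big(R(4L+6C_{\rm err})\big)\ge1/R$, so (3) holds too.

The iterates stay in $[1,\infty)$, so $\mathcal E=\mu^2$ for every $R$. In contrast, $\Phi_\theta(C_0,\omega_RC_1)=\mathcal O\big((1+\omega_R)/R\big)\to0$.

**(b) The parameter $\beta_1$.** Let $N=R=1$, so that $u=g/(|g|+\epsilon)$. Take $\mu=1-\alpha_1-\epsilon$, $\mathcal F=\mu H$ with exact gradients, $x^0=2$ and $\gamma=1/T$.

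The iterates stay in $[1,2]$. There the true and virtual steps both equal $\gamma\mu/(1-\alpha_1)$, so Assumption 4 holds with any fixed $C_{\rm err}$. Condition (3) holds for large $T$.

We have $\mathcal E=\mu^2$, while $\Phi_{\beta_1}(C_0,C_1)\to12(1-\beta_1)\mu$ as $T\to\infty$. The bound therefore fails when $1-\beta_1<\mu/12$.

**(c) The factor $\sigma^2$.** Let $N=R=1$ and $F(x;\zeta)=H(x)/3+\zeta x$, where $\zeta$ is a uniform random sign. Then $L=1/3$, $\xi=1$ and $\delta=4/3$. Take $x^0=2$, $\gamma=(1-\alpha_1)/\sqrt T$ and $C_{\rm err}=\sqrt T/9$. The first entry in (3) equals $\gamma$, and the second is asymptotic to $3\gamma/2$ as $T\to\infty$. Fix $T>48^2$ large enough that (3) holds.

Now let $\epsilon\to\infty$. All true iterates tend to $2$ uniformly. The left side of Assumption 4 tends to $1/(9\sqrt T)$ and the right side to $10/(81\sqrt T)$, so the assumption holds for large $\epsilon$. Finally, $C_1\to0$, and so
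$$
\mathcal E\to\frac19>\frac{16}{3\sqrt T}=\lim_{\epsilon\to\infty}\Phi_{\alpha_1}(C_0,C_1).
$$
∎
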